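# Differentially Private Multi-Index M-Estimators from a Single Release

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator publishes one differentially private summary of $n$ independent observations in $[0,1]^d$. An analyst later uses it to compute an M-estimator unknown to the curator. For regular contrasts with Lipschitz scores, Lei (2011) obtained the rate $n^{-1/2}\vee(\sqrt{\log n}/n)^{2/(d+2)}$. We show that $d$ can be removed from the exponent if the data have a bounded density and the score is smooth in all but $k$ directions, as in regression with few linear indices. The curator does not know these directions. One release, under pure differential privacy, gives the non-private $\sqrt n$ limit law for $k\le3$ and the rate $(\log^{12}n/n)^{2/k}$ for $k\ge4$, in every fixed dimension. The exponent is minimax optimal. Without the density assumption, the minimax rate is $n^{-1/2}\vee\min\{n^{-1/k},n^{-2/d}\}$ up to logarithmic factors.

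## 1 Introduction

A regular estimator that is specified in advance can usually be made differentially private with no first-order loss of accuracy [3]. The problem is harder when one release must serve analyses chosen afterwards. Lei [1, Theorem 3] showed that a histogram with Laplace noise serves every regular contrast with a Lipschitz score, at the rate
$$n^{-1/2}\vee(\sqrt{\log n}/n)^{2/(d+2)}.\tag{1}$$
This deteriorates quickly with $d$. Many contrasts, however, are rough in only a few directions. A regression loss $L(y,\theta^\top z)$ involves two linear forms of the observation, whatever the number of covariates. The difficulty is that the curator knows neither the forms nor $L$.

Most later work controls the error uniformly over a class of functions. For Lipschitz functions the optimal error is about $n^{-1/d}$ [4, 5], which is slower than (1) when $d>2$. Faster rates are known for functions of $k$ coordinates [6], for smooth functions [7], and for averages over one-dimensional projections [8, 9]. For arbitrary $k$-dimensional projections, the recent query release theorem of Fitzsimons [10] gives $n^{-1/2}\vee n^{-1/k}$ up to logarithms, as we record in Proposition 5. A uniform guarantee cannot improve this exponent, because for $k\ge3$ the Wasserstein error in $k$ dimensions is at least of order $n^{-1/k}$ even without privacy [11].

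As in [1] and [12], we instead require accuracy with high probability for each fixed analysis. The table gives the rates, without logarithms, for scores that are rough in $k$ directions. Constants depend on $d$.

| | Arbitrary distribution | Bounded density |
|---|---|---|
| From [1] and [10] | $n^{-1/2}\vee\min\{n^{-1/k},n^{-2/(d+2)}\}$ | the same |
| This paper, upper and lower bounds | $n^{-1/2}\vee\min\{n^{-1/k},n^{-2/d}\}$ | $n^{-1/2}\vee n^{-2/k}$ |

For example, take $d=20$ and a bounded density. For $k=3$, the rates $n^{-1/11}$ from [1] and $n^{-1/3}$ from [10] become $n^{-1/2}$, with the non-private asymptotic variance. The main contribution is the case $k<d$. The case $k=d$ is a direct noise calculation, included so that the theorem covers the whole setting of [1].

The release consists of noisy Fourier coefficients, a familiar device [13, 7]. The new step is the choice of frequencies. We privately locate the frequency regions where the density has appreciable energy, although there are too few observations to estimate the density in those regions.

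Several ingredients come from earlier work. Energy is estimated by a U-statistic, as for quadratic functionals in [17]. The selection uses the exponential mechanism [14], with reweighting in the spirit of private boosting [15] and Clarkson's algorithm [16]. Pure privacy is obtained by repeated recentring, an idea used for private mean estimation in [18]. The resulting noise level resembles the finite-universe bounds of [19]. The lower bounds combine amplification by sampling [20], queries correlated with the population as in fingerprinting arguments [21], and the smoothing property of the Radon transform [22].

## 2 Preliminaries

### 2.1 Differential privacy

A randomized output $Y$ is *$\alpha$-differentially private* [2] if
$$\Pr(Y\in S\mid\mathbf x)\le e^\alpha\Pr(Y\in S\mid\mathbf x')$$
for all events $S$ and all data sets $\mathbf x,\mathbf x'$ that differ in one record. Privacy parameters add under adaptive composition. Throughout, $\alpha$ and $d$ are fixed.

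### 2.2 M-estimators

Let $X_1,\dots,X_n$ be i.i.d. from $P$ on $[0,1]^d$, with empirical measure $P_n$. A contrast $m(x,\theta)$ is defined for $x\in D=[-1,2]^d$ and $\theta\in\Theta\subseteq\mathbf R^p$. Put $M(\theta)=Pm(\cdot,\theta)$ and $M_n(\theta)=P_nm(\cdot,\theta)$. Let $\theta^*$ minimize $M$, and let $\Theta_0\subseteq\Theta$ be a closed ball centred at $\theta^*$. The conditions of [1] are as follows.

- **(A1)** The score $g=\partial m/\partial\theta$ exists and is bounded on $D\times\Theta_0$.
- **(A2)** The score is Lipschitz in $x$ and in $\theta$ on $D\times\Theta_0$.
- **(A3)** $M$ is twice differentiable and $H=M''(\theta^*)$ is positive definite.

In [1] these are imposed on $[0,1]^d$. Composing $m$ with the nearest-point map onto that cube extends them to $D$. After subtracting $m(x,\theta_1)$ for a fixed $\theta_1\in\Theta_0$, we may take $m$ bounded on $D\times\Theta_0$.

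**Definition 1.** A function on $D$ is *$k$-rough with constant $A$* if there is a $k$-dimensional subspace $V\subseteq\mathbf R^d$ with the following property. The function and all its derivatives of order at most $d$ along unit vectors of $V^\perp$ exist in the interior of $D$, are bounded by $A$, and are $A$-Lipschitz.

- **(A4)** There are constants $I,A$ such that, for each $\theta\in\Theta_0$, each coordinate of $g(\cdot,\theta)$ is a sum of at most $I$ functions that are $k$-rough with constant $A$.

The subspaces may depend arbitrarily on $\theta$, on the coordinate and on the summand. For $k=d$, (A4) follows from (A1) and (A2).

## 3 Main results

### 3.1 Convergence rates

Section 4 constructs signed measures $\hat P_1,\dots,\hat P_d$ on $D$ from the data, $d$ and $\alpha$ alone. An analyst whose contrast satisfies (A4) uses the objective
$$\hat M_k(\theta)=\int m(x,\theta)\,d\hat P_k(x).$$

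**Theorem 2.** *The release $(\hat P_1,\dots,\hat P_d)$ is $\alpha$-differentially private. Let $m$ be a fixed contrast satisfying (A1)–(A3), and suppose that either*

*(i) $k<d$, (A4) holds, and $P$ has a bounded Lebesgue density; or*

*(ii) $k=d$, with $P$ arbitrary.*

*Let $\hat\theta$ minimize $\hat M_k$ over a sufficiently small fixed ball around $\theta^*$. With probability tending to one, $\hat\theta$ is a local minimizer of $\hat M_k$. If $k\ge4$, then*
$$|\hat\theta-\theta^*|=O_P\big((\log^{12}n/n)^{2/k}\big).$$
*If $k\le3$, then*
$$\sqrt n(\hat\theta-\theta^*)=-H^{-1}\frac1{\sqrt n}\sum_{i=1}^ng(X_i,\theta^*)+o_P(1).\tag{2}$$

Expansion (2) is that of the non-private M-estimator. The density need not be smooth or bounded below, and the curator need not know its upper bound. As in [1], the conclusion concerns a local minimizer.

**Corollary 3.** *Write $x=(y,z)\in\mathbf R\times\mathbf R^{d-1}$ and let $m(x,\theta)=L(y,\theta_1^\top z,\dots,\theta_r^\top z)$. Suppose that the derivatives of $L$ in its last $r$ arguments are locally Lipschitz on $\mathbf R^{r+1}$, that (A3) holds, and that $P$ has a bounded density. Then Theorem 2 applies with $k=\min\{r+1,d\}$. In particular, (2) holds in every dimension when $r\le2$.*

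*Proof.* Each coordinate of $g$ is a coordinate of $z$ times a derivative of $L$, so (A1) and (A2) hold. Let $V$ be a $k$-dimensional subspace containing $(1,0),(0,\theta_1),\dots,(0,\theta_r)$. The derivative of $L$ is constant along $V^\perp$, which gives (A4). $\square$

### 3.2 Optimality and the role of the density

The next theorem allows any release and any way of using it.

**Theorem 4.** *Let $1\le k\le d$. There is $c=c(d,k,\alpha)>0$ such that the following holds for every $n$, every $\alpha$-differentially private release $Y$ made without knowledge of the contrast, and every rule $\hat\theta=\hat\theta(Y,m)$.*

*(a) For some $P$ with Lebesgue density at most $2$ and some $m$,*
$$\Pr\big(|\hat\theta-\theta^*|\ge cn^{-2/k}\big)\ge c.$$

*(b) For some $P$, not required to have a density, and some $m$,*
$$\Pr\big(|\hat\theta-\theta^*|\ge c\min\{n^{-1/k},n^{-2/d}\}\big)\ge c.$$

*In both parts $m(x,\theta)=(\theta-f(x))^2/2$, where $f$ is a Lipschitz function of $k$ linear forms, and (A1)–(A4) hold with constants depending only on $d$.*

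The proof of Theorem 2 is uniform over the pairs $(P,m)$ in (a), and the lower bound $n^{-1/2}$ is classical. The exponent in Theorem 2 is therefore optimal. By (b), the density assumption cannot be dropped when $3\le k<d$ and $d\ge5$.

Up to logarithms and the term $n^{-1/2}$, part (b) is attained by the better of Theorem 2(ii) and the following consequence of [10].

**Proposition 5.** *For each $k$ there is an $\alpha$-differentially private signed measure such that, for every $P$ and every contrast satisfying (A1)–(A4), the estimator defined from it as in Theorem 2 has error $O_P\big((n^{-1/2}\vee n^{-1/k})\log^2n\big)$.*

## 4 The release

We may assume $\alpha\le1$. We also assume that $n$ exceeds a threshold depending only on $d$ and $\alpha$. Below it, the zero measures are released. Put
$$\ell=\lceil\log^2n\rceil,\qquad n_0=\lfloor n/\ell^2\rfloor,\qquad\beta=\frac{\alpha}{d(1+2\log_2n)}.$$

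Let $U$ be the uniform distribution on the torus $\mathbb T=[-\pi,\pi)^d\supset D$, and let $\|\cdot\|_2$ be the norm of $L^2(U)$. The functions
$$e_\xi(x)=\cos(\xi\cdot x)+\sin(\xi\cdot x),\qquad\xi\in\mathbf Z^d,$$
form an orthonormal basis. Write $f_\xi=\int fe_\xi\,dU$ and $\mu_\xi=Pe_\xi$. Since $e_\xi(x)^2=1+\sin(2\xi\cdot x)$, every even, finitely supported weight $s$ satisfies
$$\sum_\xi s(\xi)e_\xi(x)^2=\sum_\xi s(\xi).\tag{3}$$

Let $\mathcal T$ be the span of the $e_\xi$ with $|\xi|\le n^2$. Let $\Gamma$ be the regular grid on $\mathbb T$ with $7dn^2$ points per side. Bernstein's inequality for trigonometric polynomials, $\|\partial_if\|_\infty\le n^2\|f\|_\infty$, gives
$$\|f\|_\infty\le2\max_\Gamma|f|\qquad(f\in\mathcal T).\tag{4}$$

### 4.1 Repeated sampling

Let $\nu_0$ be a finite measure on a set of outcomes $\omega$, each carrying a function $\phi_\omega\in\mathcal T$. For a batch of records $\mathbf x$, consider the probability measure
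$$\nu_{\mathbf x}(d\omega)\propto\exp\Big(\sum_i\phi_\omega(x_i)\Big)\nu_0(d\omega).$$
The normalizing constant is finite in both of our uses. Let $T=2^J$.

**Procedure SAMPLE.** Put $\Phi_{-1}=0$. For $j=0,\dots,J$, draw $2^j$ outcomes from $\nu_{\mathbf x}^{\otimes2^j}$ conditioned on
$$\max_\Gamma|\Phi_j-2\Phi_{j-1}|\le r_j:=\beta\,2^{(j-J)/2}/32,\tag{5}$$
where $\Phi_j$ is the sum of $\phi_\omega$ over these $2^j$ outcomes. If (5) defines a $\nu_0^{\otimes2^j}$-null set, abort. Return the $T$ outcomes of the last stage.

### 4.2 Noisy coefficients

**Procedure COEF.** The input is a batch of size $n'\le n$ and a set $F=-F$ of frequencies of norm at most $n^2$. Let $T$ be the power of two in $[n'^2,2n'^2)$, and put $\lambda=\beta/\sqrt{|F|T\ell}$. Run SAMPLE with
$$\nu_0=\mathcal N(0,I_F),\qquad\phi_\omega=\lambda\sum_{\xi\in F}\omega_\xi e_\xi,$$
and return $(\hat\mu_\xi)_{\xi\in F}=(\lambda n'T)^{-1}\sum_{t\le T}\omega_t$. Return zero if SAMPLE aborts, and nothing if $F$ is empty.

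### 4.3 Choosing frequencies

Let $\Xi=-\Xi$ be a set of frequencies of norm at most $n^2$. Let $s_1,\dots,s_K:\Xi\to(0,1]$ be even weights with $\sum_\xi s_b(\xi)\le N$, where $N\ge1$. Suppose that
$$\eta^*:=\frac{n_0\beta}{\ell^2\sqrt N}\ge1.$$

**Procedure SELECT.** Form $\ell^2$ disjoint batches of $n_0$ records. Start with $F=\emptyset$ and $\eta=1$. While $\eta\le\eta^*$, perform the following round on an unused batch.

1. Define $v_b(x)=(\sqrt{s_b(\xi)}\,e_\xi(x))_{\xi\in\Xi\setminus F}$. By (3), $|v_b(x)|^2$ is a constant $N_b\le N$. Put $\lambda^2=2\eta/(n_0(n_0-1))$, and let $T$ be the power of two in $[\eta\ell^2,2\eta\ell^2)$.
2. Run SAMPLE on outcomes $\omega=(b,u)$ with $\phi_\omega=\lambda\langle u,v_b\rangle$. Under $\nu_0$, the index $b$ has mass $\exp(-\lambda^2n_0N_b/2)$ and $u$ is an independent standard Gaussian vector.
3. With $b_1,\dots,b_T$ the returned indices, add to $F$ every $\xi\in\Xi$ such that $\sum_ts_{b_t}(\xi)\ge1$. If SAMPLE aborts, add nothing.
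4. Multiply $\eta$ by $1+1/\ell$.

There are at most $1+2\ell\log n<\ell^2$ rounds, and $F$ remains symmetric. Finally, run COEF on $F$ with an unused batch, and set $\hat\mu_\xi=0$ on $\Xi\setminus F$.

### 4.4 Assembling the measures

Fix $k$. Let $R_0$ and $R$ be the largest powers of two with
$$R_0\le n^{1/(2d)},\qquad R\le(n/\log^{11}n)^{2/k}.$$
Divide the frequencies $|\xi|\le R$ into the core $\{|\xi|\le R_0\}$ and the shells $\Xi_j=\{2^{j-1}<|\xi|\le2^j\}$, for $R_0<2^j\le R$.

For a $k$-dimensional subspace $V$, put
$$s_V(\xi)=\big(1+\operatorname{dist}(\xi,V)^2\big)^{-d}.$$
This function varies by a bounded factor on each unit cube and is integrable over $V^\perp$. Comparison with an integral gives a constant $c_d\ge1$ such that
$$\sum_{|\xi|\le2^j}s_V(\xi)\le c_d2^{jk}\qquad(j\ge0).\tag{6}$$
Let $\mathcal V$ be an $n^{-2}$-net of the $k$-dimensional subspaces, in the operator norm of their orthogonal projections. By a volume bound we may take $|\mathcal V|\le(3n^2)^{d^2}$.

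The coefficients $\hat\mu_\xi$ are computed as follows.

- On the core, run COEF with all $n$ records.
- If $k=d$, do the same on each shell.
- If $k<d$, run SELECT on each shell $\Xi_j$, with weights $(s_V)_{V\in\mathcal V}$ and $N=c_d2^{jk}$. The choice of $R$ makes $\eta^*$ at least of order $\log^2n$.

Fix a smooth function $\chi$ with values in $[0,1]$, equal to one on $[0,1]^d$ and compactly supported in the interior of $D$. Fix a smooth even function $\tau:\mathbf R^d\to[0,1]$, supported in the unit ball, with $\tau(0)=1$. The released measure is
$$d\hat P_k=\chi\sum_{|\xi|\le R}\tau(\xi/R)\,\hat\mu_\xi e_\xi\,dU.\tag{7}$$

## 5 Discussion

The construction is intended to determine exponents. Its constants depend heavily on $d$, and we have not optimized the power of the logarithm. The utility guarantee covers contrasts chosen without looking at the release, whereas privacy holds for all data sets and all uses. The selection step relies on one orthonormal basis shared by all linear projections. We do not know whether the same rates hold for $k$ nonlinear features from a general parametric family.

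## Appendix

### A.1 Proof of Theorem 2

The argument has five lemmas. Two analyse SAMPLE and COEF, two analyse SELECT, and the fifth bounds the error for one $k$-rough function. The standard tail bounds we use are stated in Lemma 13.

Constants $C,c$ may depend on $d$, $\alpha$, the density bound and the contrast, but not on $n$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. An example is $e^{-c\ell}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All such bounds below are uniform given the constants in the hypotheses, so polynomially many of the events may be intersected.

The first lemma shows that the conditioning in SAMPLE always gives privacy, and that it rarely matters on well-behaved data.

**Lemma 6.** *SAMPLE is $\beta$-differentially private. Suppose $T\le n^3$ and that, under $\nu_{\mathbf x}$, the sub-Gaussian norm of $\phi_\omega(z)$ is at most $\kappa$ for each $z\in\Gamma$, where $\kappa^2T\ell\le C\beta^2$. Then the output is within negligible total variation distance of $\nu_{\mathbf x}^{\otimes T}$.*

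*Proof.* Put $G_j=\Phi_j-2\Phi_{j-1}$ and condition on the earlier stages. The set (5), and hence the decision to abort, no longer depends on the data. The factor $\exp(2\sum_i\Phi_{j-1}(x_i))$ does not depend on the new outcomes. So stage $j$ has density proportional to $\exp(\sum_iG_j(x_i))$ on the set (5), relative to $\nu_0^{\otimes2^j}$.

By (4), $\|G_j\|_\infty\le2r_j$ on that set. Replacing a record changes the unnormalized density and its integral by a factor of at most $e^{4r_j}$ each. The total privacy cost is thus at most $\sum_j8r_j\le\beta$.

Now consider the same process without conditioning. We have $\|G_0(z)\|_{\psi_2}\le\kappa$. For $j\ge1$ the means of $\Phi_j(z)$ and $2\Phi_{j-1}(z)$ cancel. Lemma 13(d) therefore gives, for all $j$,
$$\|G_j(z)\|_{\psi_2}\le C\kappa2^{j/2}\le Cr_j/\sqrt\ell.$$
All constraints (5) then hold except with probability $2(J+1)|\Gamma|e^{-c\ell}$. On paths satisfying them, the conditioned process has density at least that of the unconditioned one. The same quantity therefore bounds the total variation distance. $\square$

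It follows that COEF behaves like the addition of Gaussian noise.

**Lemma 7.** *COEF is $\beta$-differentially private. For every batch, its output is within negligible total variation distance of*
$$\Big(\frac1{n'}\sum_ie_\xi(x_i)+\sigma Z_\xi\Big)_{\xi\in F},\qquad\sigma^2=\frac{|F|\ell}{(n'\beta)^2},$$
*where the $Z_\xi$ are independent standard normal variables.*

*Proof.* Here $\nu_{\mathbf x}$ is Gaussian with identity covariance and mean $(\lambda\sum_ie_\xi(x_i))_{\xi\in F}$. By (3), $\phi_\omega(z)$ has variance $\lambda^2|F|$. Its mean is at most $\lambda^2n'|F|\le\lambda\sqrt{|F|}$ in absolute value. Lemma 6 applies with $\kappa=C\lambda\sqrt{|F|}$. For independent draws, the output has the stated mean and has variance $1/(\lambda^2n'^2T)=\sigma^2$ in each coordinate. $\square$

In the next two lemmas we assume $dP/dU\le B$, so that
$$\sum_\xi\mu_\xi^2\le B,\qquad Pf^2\le B\|f\|_2^2.\tag{8}$$
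We also assume $K\le n^C$. The energy that $F$ leaves uncovered under the weight $s_b$ is
$$Q_b(F)=\sum_{\xi\in\Xi\setminus F}s_b(\xi)\mu_\xi^2=|Pv_b|^2\le B.$$
A fresh batch estimates it by
$$\hat Q_b=\frac1{n_0(n_0-1)}\sum_{i\ne j}\langle v_b(X_i),v_b(X_j)\rangle.$$
The third lemma controls this statistic and the influence of one point on it.

**Lemma 8.** *Fix $F$ and write $Q_b=Q_b(F)$. W.o.p., for all $b$ and all $z\in\mathbb T$,*
$$\Big|\sum_i\langle v_b(X_i),v_b(z)\rangle\Big|\le n_0\sqrt{NQ_b}+C\big(\sqrt{n_0N\ell}+N\ell\big),\tag{9}$$
$$|\hat Q_b-Q_b|\le C\Big(\sqrt{\frac{Q_b\ell}{n_0}}+\frac{\ell\sqrt N}{n_0}+\frac{\ell^2N}{n_0^2}\Big).\tag{10}$$

*Proof.* It suffices to treat one $b$, which we drop from the notation. Put $\bar v=Pv$, $W_i=v(X_i)-\bar v$ and $S_j=\sum_{i\le j}W_i$.

For a fixed vector $w$, the variable $\langle v(X),w\rangle$ is bounded by $\sqrt N|w|$. By (8) its second moment is at most $B|w|^2$. Bernstein's inequality gives, w.o.p. for all $j\le n_0$,
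$$|\langle S_j,w\rangle|\le C|w|\big(\sqrt{n_0\ell}+\sqrt N\ell\big).\tag{11}$$
Apply this to $w=v(z)$ for $z\in\Gamma$ and use (4). This gives the first of the bounds
$$\sup_z|\langle S_j,v(z)\rangle|\le\Lambda:=C\big(\sqrt{n_0N\ell}+N\ell\big),\qquad|S_j|^2\le Cn_0N\ell.\tag{12}$$
The second holds w.o.p. by Lemma 13(b), since $E|S_j|\le\sqrt{n_0N}$ and one record changes $|S_j|$ by at most $2\sqrt N$. The first bound, together with $|\langle\bar v,v(z)\rangle|\le\sqrt{NQ}$, proves (9).

For (10), write
$$\hat Q-Q=\frac2{n_0}\langle S_{n_0},\bar v\rangle+\frac2{n_0(n_0-1)}\sum_j\langle W_j,S_{j-1}\rangle.$$
By (11) with $w=\bar v$, and since $Q\le B$, the first term is within the claimed bound.

The sum in the second term is a martingale. Stop it at the first $j$ for which (12) fails. The stopped martingale has increments bounded by $2\Lambda$ and conditional variances bounded by $B|S_{j-1}|^2\le Cn_0N\ell$. By Lemma 13(a), its absolute value is w.o.p. at most
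$$C\big(n_0\ell\sqrt N+\Lambda\ell\big)\le C\big(n_0\ell\sqrt N+N\ell^2\big).$$
The stopped and unstopped sums agree w.o.p. $\square$

The fourth lemma is the main step. Its error grows as $N^{1/4}$, whereas estimating $N$ coefficients in Euclidean norm costs $N^{1/2}$.

**Lemma 9.** *SELECT is $\beta$-differentially private on all data sets. Under the assumptions above, for each fixed $b$ and each fixed $f$ with frequencies in $\Xi$, w.o.p.*
$$\Big|\sum_{\xi\in\Xi}f_\xi\hat\mu_\xi-Pf\Big|\le C\gamma\Big(\sum_{\xi\in\Xi}\frac{f_\xi^2}{s_b(\xi)}\Big)^{1/2},\qquad\gamma^2:=\frac\ell{\eta^*}\asymp\frac{\sqrt N\log^{11}n}{n}.$$

*Proof.* Each record enters at most one call of SAMPLE and affects later calls only through that call's output. Privacy follows from Lemma 6.

For accuracy, we show that w.o.p. every round preserves the inequality
$$\Psi(F,\eta):=\sum_be^{\eta Q_b(F)}\le e^\ell.\tag{13}$$
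It holds initially for large $n$, since $Ke^B\le e^\ell$. Condition on the past at the start of a round, and suppose that (13) holds. Using also $1\le\eta\le\eta^*$, we have
$$\eta Q_b(F)\le\ell,\qquad\eta\ell^2\le n_0\beta,\qquad\eta N\le\eta^2N\le n_0^2\beta^2/\ell^4.\tag{14}$$
The new batch is independent of $F$. We may therefore condition further on a batch satisfying (9) and (10).

*The law of the indices.* Integrating out $u$ shows that, under $\nu_{\mathbf x}$, the index has law
$$\pi(b)\propto\exp\Big(\frac{\lambda^2}2\Big|\sum_iv_b(X_i)\Big|^2-\frac{\lambda^2}2n_0N_b\Big)=e^{\eta\hat Q_b}.$$
By (10) and (14),
$$\eta|\hat Q_b-Q_b(F)|\le C\big(\sqrt\beta+\beta/\ell+\beta^2/\ell^2\big).$$
This is at most $1/2$ for large $n$, because $\beta\to0$. Hence
$$e^{\eta Q_b(F)}\le e\,\pi(b)\,\Psi(F,\eta).\tag{15}$$

Given $b$, the vector $u$ has law $\mathcal N(\lambda\sum_iv_b(X_i),I)$. Thus $\phi_\omega(z)$ is Gaussian with variance at most $\lambda^2N$. By (9) and (14), its mean has absolute value at most
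$$C\lambda\sqrt N\Big(\sqrt{\eta Q_b(F)}+\sqrt{\eta\ell/n_0}+\ell\sqrt{\eta N}/n_0\Big)\le C\lambda\sqrt{N\ell}.$$
These bounds are uniform in $b$, so the mixture has sub-Gaussian norm at most $\kappa=C\lambda\sqrt{N\ell}$. Moreover,
$$\kappa^2T\ell\le C\eta^2N\ell^4/n_0^2\le C\beta^2.$$
By Lemma 6, at negligible cost we may treat $b_1,\dots,b_T$ as independent draws from $\pi$.

*The effect of a round.* Let $F'$ be the updated set and put $\bar s(\xi)=\sum_b\pi(b)s_b(\xi)$. By Lemma 13(c), w.o.p. every $\xi$ with $\bar s(\xi)\ge\ell/T$ belongs to $F'$. Then (8) gives
$$\sum_b\pi(b)Q_b(F')=\sum_{\xi\in\Xi\setminus F'}\bar s(\xi)\mu_\xi^2\le\frac{B\ell}T\le\frac B{\eta\ell}.$$
By Markov's inequality, the indices with $\eta Q_b(F')>1$ have $\pi$-mass at most $B/\ell$. For these indices we use $Q_b(F')\le Q_b(F)$ and (15). Every other index contributes at most $e$ to $\Psi(F',\eta)$. Therefore
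$$\Psi(F',\eta)\le eK+(eB/\ell)e^\ell.$$
Since $\eta Q_b(F')\le\ell$, multiplying $\eta$ by $1+1/\ell$ multiplies $\Psi$ by at most $e$. For large $n$ the result is at most $e^\ell$, which proves (13) for the next round.

*The final set.* At termination $\eta>\eta^*$, so (13) yields $Q_b(F)\le\gamma^2$ for every $b$. Each round adds at most $TN\le2\eta\ell^2N$ frequencies. Summing over the geometric sequence of values of $\eta$ gives $|F|\le4\ell^3\eta^*N$. The noise level in Lemma 7 then satisfies
$$\sigma^2\ell=\frac{|F|\ell^2}{(n_0\beta)^2}\le4\gamma^2.\tag{16}$$

Condition on $F$. Let $f_F=\sum_{\xi\in F}f_\xi e_\xi$, and let $P'$ be the empirical measure of the last batch. By Lemma 7, outside a negligible event the error can be written as
$$-\sum_{\xi\in\Xi\setminus F}f_\xi\mu_\xi+(P'-P)f_F+\sigma\sum_{\xi\in F}f_\xi Z_\xi.$$
By Cauchy–Schwarz, the first term is at most $\gamma(\sum f_\xi^2/s_b(\xi))^{1/2}$ in absolute value. For the second, (3) gives $\|f_F\|_\infty\le\sqrt{|F|}\,\|f\|_2$. Bernstein's inequality, (8) and (16) bound it w.o.p. by
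$$C\|f\|_2\big(\sqrt{\ell/n_0}+\ell\sqrt{|F|}/n_0\big)\le C\gamma\|f\|_2.$$
The third is w.o.p. at most $\sigma\sqrt\ell\,\|f\|_2\le2\gamma\|f\|_2$. Since $s_b\le1$, the lemma follows. $\square$

The fifth lemma adds up the errors of the shells. Define
$$\rho_n=\begin{cases}n^{-1/2-1/(10d)},&k\le3,\\(\log^{12}n/n)^{2/k},&k\ge4.\end{cases}$$

**Lemma 10.** *Suppose that $k=d$ or that $P$ has a bounded density. For each fixed $f_0$ that is $k$-rough with constant $A$, w.o.p. $|\hat P_kf_0-P_nf_0|\le C\rho_n$. The constants depend on $f_0$ only through $A$.*

*Proof.* Extend $f=\chi f_0$ periodically. It is bounded and Lipschitz, and $P_nf=P_nf_0$. With $V$ as in Definition 1, we claim that
$$\|f\|_V^2:=\sum_\xi\frac{(1+|\xi|^2)f_\xi^2}{s_V(\xi)}\le C.\tag{17}$$
Indeed, let $w_1,\dots,w_{d-k}$ be an orthonormal basis of $V^\perp$, and expand $1/s_V(\xi)=(1+\sum_a\langle w_a,\xi\rangle^2)^d$. By Parseval's identity, $\|f\|_V^2$ is a fixed linear combination of terms $\|\partial f\|_2^2+\|\nabla\partial f\|_2^2$, where $\partial$ is a derivative of order at most $d$ along the $w_a$. By Leibniz's rule, each $\partial f$ is bounded and Lipschitz. This proves (17).

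Let $\tilde f=\sum_\xi\tau(\xi/R)f_\xi e_\xi$, so that $\hat P_kf_0=\sum_\xi\tilde f_\xi\hat\mu_\xi$. The function $\tilde f$ is the convolution of $f$ with a fixed Schwartz kernel of integral one, rescaled to width $1/R$. Since $f$ is Lipschitz,
$$\|\tilde f-f\|_\infty\le C/R.\tag{18}$$
Note that $1/R\le C\rho_n$. Write $\tilde f=f^\circ+\sum_jf^j$ according to the core and the shells, and put $a_j=\|f^j\|_V$. By (17), $\sum_ja_j^2\le C$.

*The core.* By Lemma 7, w.o.p.
$$\Big|\sum_\xi f^\circ_\xi\hat\mu_\xi-P_nf^\circ\Big|\le\frac{CR_0^{d/2}\ell}{n\beta}\le Cn^{-3/4}\log^3n\le C\rho_n.$$

*The shells when $k<d$.* Put $\gamma_j^2=2^{jk/2}\log^{11}n/n\le1$. Choose $V'\in\mathcal V$ within $n^{-2}$ of $V$. For $|\xi|\le n^2$ we have $\operatorname{dist}(\xi,V')\le\operatorname{dist}(\xi,V)+1$, and so $1/s_{V'}(\xi)\le3^d/s_V(\xi)$. Lemma 9 gives, w.o.p.,
$$\Big|\sum_\xi f^j_\xi\hat\mu_\xi-Pf^j\Big|\le C\gamma_j2^{-j}a_j.\tag{19}$$

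We must also replace $P$ by $P_n$ on $\sum_jf^j=\tilde f-f^\circ$. This function has $L^2$ norm at most $C/R_0$ by (17). Its supremum norm is at most $CR_0^{d/2}$ by (3) and (18). Bernstein's inequality and (8) give, w.o.p.,
$$|(P_n-P)(\tilde f-f^\circ)|\le C\big(R_0^{-1}\sqrt{\ell/n}+R_0^{d/2}\ell/n\big)\le C\rho_n.$$

*The shells when $k=d$.* Lemma 7 gives directly, w.o.p. and for any $P$,
$$\Big|\sum_\xi f^j_\xi\hat\mu_\xi-P_nf^j\Big|\le\frac{C2^{jd/2}\ell}{n\beta}\,2^{-j}a_j\le C\gamma_j^22^{-j}a_j.$$
This is at most the right side of (19).

*Summation.* By Cauchy–Schwarz,
$$\sum_j\gamma_j2^{-j}a_j\le C\Big(\frac{\log^{11}n}n\sum_{R_0<2^j\le R}2^{j(k/2-2)}\Big)^{1/2}.$$
The inner sum is $O(R_0^{-1/2})$ for $k\le3$, $O(\log n)$ for $k=4$, and $O(R^{k/2-2})$ for $k\ge5$. In the last case the whole expression is $O(1/R)$. In every case it is $O(\rho_n)$. $\square$

*Proof of Theorem 2.* For each $k$, the core and the shells number at most $1+2\log_2n$, and each costs $\beta$. The whole release is therefore $\alpha$-differentially private.

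By Lemma 7 and the noise bounds above, w.o.p. all $|\hat\mu_\xi|\le C$. The total variation norm of $\hat P_k$ is then at most $n^C$. By (A1) we may differentiate under the integral, so
$$\hat M_k'(\theta)-M_n'(\theta)=(\hat P_k-P_n)g(\cdot,\theta).$$
By (A2) this is $n^{C'}$-Lipschitz in $\theta$. Apply Lemma 10 to each summand in (A4), at each point of an $n^{-C'-1}$-net of $\Theta_0$ of polynomial size. We obtain, w.o.p.,
$$\sup_{\Theta_0}|\hat M_k'-M_n'|\le C\rho_n.\tag{20}$$

The rest is the usual localization argument; compare [1, Lemmas 9 and 10]. A bounded class that is Lipschitz in a bounded Euclidean parameter is Donsker [23, Example 19.7]. Hence $\sup_{\Theta_0}|M_n'-M'|=O_P(n^{-1/2})$, and
$$\delta_n:=\sup_{\Theta_0}|\hat M_k'-M'|=O_P(n^{-1/2}+\rho_n).$$

By (A3) and $M'(\theta^*)=0$, on a sufficiently small ball around $\theta^*$ we have
$$\langle M'(\theta),\theta-\theta^*\rangle\ge c|\theta-\theta^*|^2.$$
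With probability tending to one, the outward derivative of $\hat M_k$ is positive on the boundary of this ball. Then $\hat\theta$ is interior, $\hat M_k'(\hat\theta)=0$, and $c|\hat\theta-\theta^*|\le\delta_n$. This proves the rate.

If $k\le3$, then $\rho_n=o(n^{-1/2})$. By (20), asymptotic equicontinuity of the Donsker class [23, Lemma 19.24], and (A3),
$$0=M_n'(\hat\theta)+o_P(n^{-1/2})=H(\hat\theta-\theta^*)+P_ng(\cdot,\theta^*)+o_P(n^{-1/2}).$$
This is (2). $\square$

### A.2 Proof of Theorem 4

We construct a random pair $(P,f)$ such that $Pf$ is typically positive, yet the release barely distinguishes $f$ from $-f$. Notation in this subsection is local to it. Any randomness in the analyst's rule is included in $Y$.

Let $q$ be a positive integer, $h=1/q$ and $N=q^k$. Divide the torus $\mathbf R^k/\mathbf Z^k$ into $N$ cubes of side $h$, and let $i(z)$ be the index of the cube containing $z$. Cut each cube into $2^d$ equal slabs along the first coordinate.

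Let $w(z)\in\{-1,1\}$ be the product of the first $d$ Rademacher functions, evaluated at the fractional part of $qz_1$. It is constant on each slab. On each cube it is orthogonal to the polynomials in $z_1$ of degree less than $d$, because these are polynomials of degree less than $d$ in the Rademacher functions. Put $w_i(z)=w(z)\mathbf 1\{i(z)=i\}$.

Let $\delta(z)$ be the distance from $z$ to the boundary of its slab. Its average over each slab is $c_0h$, where $c_0=c_0(d,k)>0$. For $a\in\{-1,0,1\}^N$, define
$$\psi_a(z)=a_{i(z)}w(z)\delta(z).$$
As a periodic function on $\mathbf R^k$, it is $1$-Lipschitz and bounded by $h$.

The first lemma limits what $Y$ reveals about a part of the population of mass $1/N$.

**Lemma 11.** *Let $u_1,\dots,u_N$ be independent, and let the data be i.i.d. from $P_u$ given $u$. Suppose that changing one $u_s$ changes $P_u$ by at most $1/N$ in total variation, and that $\epsilon:=(e^\alpha-1)n/N\le1/2$. Then the law of $u_s$ given $(Y,u_{-s})$ has a density $1+\varphi$ relative to its prior law, with $|\varphi|\le2\epsilon$ and $1+\varphi\ge1/2$.*

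*Proof.* Let $u,u'$ differ in one coordinate, and fix an event $S$. Change the laws of the records from $P_{u'}$ to $P_u$ one at a time. At the step for record $j$, privacy implies that $G(x)=\Pr(Y\in S\mid X_j=x)$ satisfies $\sup G\le e^\alpha\inf G$. Hence
$$P_uG\le P_{u'}G+\frac{\sup G-\inf G}N\le\Big(1+\frac{e^\alpha-1}N\Big)P_{u'}G.$$
After $n$ steps, the laws of $Y$ under $u$ and $u'$ are within a factor $e^\epsilon$. Bayes' rule gives $e^{-\epsilon}\le1+\varphi\le e^\epsilon$. $\square$

The second lemma says that one function cannot correlate with the $w_i$ along many different projections. Let $k<d$ and write $x''=(x_{k+1},\dots,x_d)$. For $t\in[0,1]^{d-k}$, put
$$z^t(x)=(x_1+\langle t,x''\rangle,x_2,\dots,x_k)\pmod 1.$$
This map sends the uniform law on $[0,1]^d$ to the uniform law on the torus. For $\varphi\in L^2([0,1]^d)$, define $\varphi_t$ on the torus by requiring $\int\varphi_tG=\int\varphi\,(G\circ z^t)$ for all square-integrable $G$. Let $\Pi$ be the orthogonal projection onto the span of $w_1,\dots,w_N$.

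**Lemma 12.** *If $t$ is uniform on $[0,1]^{d-k}$, then $E\|\Pi\varphi_t\|_2^2\le h^{d-k}\|\varphi\|_2^2$.*

*Proof.* Let $\hat\varphi(\zeta,x'')$, for $\zeta\in\mathbf Z^k$, be the Fourier coefficients of $\varphi$ in its first $k$ variables. Then
$$\hat\varphi_t(\zeta)=\int\hat\varphi(\zeta,x'')e^{-2\pi\mathrm i\zeta_1\langle t,x''\rangle}dx''.$$
For $\zeta_1\ne0$, enlarge the range of $t$ to $\mathbf R^{d-k}$ and apply Plancherel's identity. Summing over $\zeta$ gives
$$E\sum_{\zeta_1\ne0}|\zeta_1|^{d-k}|\hat\varphi_t(\zeta)|^2\le\|\varphi\|_2^2.\tag{21}$$

Let $G=\sum_ib_iw_i$ have norm one. Integrate it $d$ times in $z_1$, starting from the left face of each cube. By the vanishing moments of $w$, all $d$ primitives also vanish on the right face. Thus $G=\partial_1^dG_0$ on the torus, with $|G_0|\le h^d|G|$ pointwise.

It follows that $\hat G(\zeta)=0$ when $\zeta_1=0$, and that $\sum_{\zeta_1\ne0}|\zeta_1|^{-2d}|\hat G(\zeta)|^2\le h^{2d}$. Jensen's inequality with weights $|\hat G(\zeta)|^2$ gives
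$$\sum_{\zeta_1\ne0}|\zeta_1|^{-(d-k)}|\hat G(\zeta)|^2\le h^{d-k}.$$
By Cauchy–Schwarz,
$$\langle\varphi_t,G\rangle^2\le h^{d-k}\sum_{\zeta_1\ne0}|\zeta_1|^{d-k}|\hat\varphi_t(\zeta)|^2.$$
Take the supremum over $G$ and apply (21). $\square$

*Proof of Theorem 4.* Each construction below has side information $W$ and a uniform sign vector $\sigma\in\{-1,1\}^N$ independent of $W$. The function $f$ is determined by $(W,\sigma)$ and changes sign when $\sigma$ does. The variable $\Delta=Pf$ satisfies $0\le\Delta\le h$ and $E\Delta\ge c_1h$, where $c_1=c_0/e$. We first show that it suffices to bound the conditional mutual information by
$$\mathcal I:=I(\sigma;Y\mid W)\le c_1^2/8.\tag{22}$$

By Pinsker's inequality, $(Y,W,\sigma)$ is within $\sqrt{\mathcal I/2}$ in total variation of the law with independent signs. It is therefore within $\sqrt{2\mathcal I}$ of $(Y,W,-\sigma)$.

Let $\hat\theta_\pm$ be the estimates for the contrasts $(\theta\mp f)^2/2$, whose targets are $\pm\Delta$. Clip them to $[-h,h]$, which cannot increase their errors. Under (22),
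$$E|\hat\theta_+-\Delta|+E|\hat\theta_-+\Delta|\ge2E\Delta-E(\hat\theta_+-\hat\theta_-)\ge2c_1h-2h\sqrt{2\mathcal I}\ge c_1h.$$
Both errors are at most $2h$. So one of them is at least $c_1h/4$ with probability at least $c_1/8$. The same then holds for some realization of $(P,f)$.

To verify (22), we use that a sign with mean $b$ has Kullback–Leibler divergence at most $b^2$ from a uniform sign.

*(a)* Take $W$ trivial and $z=(x_1,\dots,x_k)$. Let $P$ have density $1+\sigma_{i(z)}w(z)$, and let $f(x)=\psi_\sigma(z)$. Then $\Delta=c_0h$. The chain rule and Lemma 11 with $u=\sigma$ give
$$\mathcal I\le\sum_sI(\sigma_s;Y,\sigma_{-s})\le4N\epsilon^2=4(e^\alpha-1)^2n^2h^k.$$
Taking $q=\lceil Cn^{2/k}\rceil$ with $C$ large ensures both $\epsilon\le1/2$ and (22).

*(b)* The case $k=d$ follows from (a), so let $k<d$. Let $u_1,\dots,u_N$ be independent and uniform on $[0,1]^d$, and let $P$ put mass $1/N$ on each. Draw $t$ uniformly and independently of $(u,Y)$. Put
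$$i_s=i(z^t(u_s)),\qquad\sigma_s=w(z^t(u_s)),\qquad W=(t,i_1,\dots,i_N).$$
Set $a_i=\sigma_s$ if $s$ is the only index with $i_s=i$, and $a_i=0$ if there is no such unique index. Let $f=\psi_a\circ z^t$. Then $\Delta$ is $N^{-1}$ times the sum of $\delta(z^t(u_s))$ over the points that are alone in their cubes. Consequently
$$E\Delta=c_0h(1-1/N)^{N-1}\ge c_1h.$$

The chain rule, and the fact that conditioning reduces entropy, give
$$\mathcal I\le\sum_sI(\sigma_s;Y,u_{-s}\mid t,i_s).$$
Fix $s$, and let $1+\varphi$ be the posterior density in Lemma 11. It does not depend on $t$. Given $(Y,u_{-s},t)$, the event $i_s=i$ has probability $\pi_i\ge1/(2N)$. On that event $\sigma_s$ has conditional mean $\langle\varphi_t,w_i\rangle/\pi_i$. Since $\|w_i\|_2^2=1/N$, the average squared mean is
$$\sum_i\frac{\langle\varphi_t,w_i\rangle^2}{\pi_i}\le2\|\Pi\varphi_t\|_2^2.$$
Lemma 12 and $|\varphi|\le2\epsilon$ now yield
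$$\mathcal I\le8N\epsilon^2h^{d-k}=8(e^\alpha-1)^2n^2h^d.$$
Taking $q=\lceil C\max\{n^{1/k},n^{2/d}\}\rceil$ with $C$ large ensures both $\epsilon\le1/2$ and (22).

In both constructions, $f$ is bounded by one, is $(1+\sqrt d)$-Lipschitz on $\mathbf R^d$, and is constant along a subspace of dimension $d-k$. Also $M''=1$. With $\Theta_0$ of radius one, (A1)–(A4) hold with constants depending only on $d$. $\square$

### A.3 Proof of Proposition 5

Fitzsimons [10] proves the following. For any $K$ queries with values in $[0,1]$ on a universe of size $S$, there is an $\alpha$-differentially private mechanism whose expected maximum error, relative to the empirical averages, is $O\big(\sqrt{\log(2S)\log(2K)/(\alpha n)}\big)$.

Round the records to a grid of mesh $n^{-2}$, and apply this result to the affinely rescaled $e_\xi$ with $|\xi|\le R:=n^{1/k}$. Rounding changes each $e_\xi$ by $O(1/n)$. We obtain coefficients with
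$$\max_{|\xi|\le R}|\hat\mu_\xi-P_ne_\xi|=O_P(\log n/\sqrt n).$$
Define the measure by (7) with this $R$.

Let $f=\chi f_0$ with $f_0$ $k$-rough. Cauchy–Schwarz on each dyadic shell, together with (6) and (17), gives
$$\sum_{|\xi|\le R}|f_\xi|\le C\sum_{1\le2^j\le2R}2^{j(k/2-1)}\le C(1\vee R^{k/2-1})\log n.$$
Adding the approximation error (18) gives
$$\sup_{\Theta_0}|\hat M_k'-M_n'|=O_P\big((n^{-1/2}\vee n^{-1/k})\log^2n\big).$$
The localization argument in the proof of Theorem 2 completes the proof. $\square$

### A.4 Tail bounds

The following standard inequalities were used in Appendix A.1.

**Lemma 13** ([24, 25, 26]). *Let $t>0$.*

*(a) (Freedman; Bernstein in the independent case.) Suppose that martingale differences are bounded by $a$ in absolute value and that their conditional variances sum to at most $v$. Then their sum exceeds $2\sqrt{vt}+2at$ in absolute value with probability at most $2e^{-t}$.*

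*(b) (McDiarmid.) Suppose that a function of $j$ independent variables changes by at most $a$ when one variable changes. Then it exceeds its mean by more than $a\sqrt{jt}$ with probability at most $e^{-2t}$.*

*(c) (Chernoff.) A sum of independent $[0,1]$-valued variables with total mean $a$ is less than $a/2$ with probability at most $e^{-a/8}$.*

*(d) Let $\|Z\|_{\psi_2}=\inf\{s>0:E\exp(Z^2/s^2)\le2\}$ be the sub-Gaussian norm. Then $\Pr(|Z|>t)\le2\exp(-t^2/\|Z\|_{\psi_2}^2)$. For independent $Z_i$ and an absolute constant $C$,*
$$\Big\|\sum_i(Z_i-EZ_i)\Big\|_{\psi_2}^2\le C\sum_i\|Z_i\|_{\psi_2}^2.$$
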